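# One Solve Suffices: Accelerated Variance Reduction on a Growing Active Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Active set methods work on a few blocks of variables and occasionally compute a full gradient to decide which blocks to add. Each addition changes the problem being solved, so the usual analysis pays for one accelerated solve per addition. We show that this factor can be avoided. Our method splits its momentum among several orthogonal vectors, so that the arrival of an important block spoils only one of them. If the solution has $k$ nonzero blocks, it uses $(1+\zeta)k+1$ full gradients for any fixed $\zeta>0$, where $k$ are necessary. Its total work on the active blocks is that of a single accelerated variance reduced solve, up to logarithms and a lower-order term. We also treat approximately sparse solutions and bound the size of the active set.

## 1 Introduction

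We study the regularized finite-sum problem
$$
\min_{x\in\mathbb R^d}F^P(x)=F(x)+P(x),\qquad F=\frac1n\sum_{i=1}^nf_i,\qquad P(x)=\sum_{l=1}^BP_l([x]_l),\tag{1}
$$
where the $f_i$ are smooth and convex and $P$ promotes block sparsity.

Shen, Qian, Zhang and Zhou [1] proposed AVRBCD for (1), combining momentum, variance reduction and block sampling. Its successor ADSG [2], like Katyusha [3], reaches accuracy $\epsilon$ in $\tilde O(N)$ passes over the data, where
$$
N=1+\sqrt{L_{\max}R^2/(n\epsilon)} .
$$
Here $L_{\max}$ is the smoothness of the components and $R\ge\|x^*\|$. This order is optimal for general finite sums [4], and we call it the cost of *one solve*.

The fastest method in the experiments of [1] is an unanalyzed variant. Following MRBCD [5], it takes a proximal gradient step from each snapshot and freezes the blocks that come out zero. This raises a question: *can one keep the accelerated rate when a block becomes available only after a snapshot has flagged it?*

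The known route is to solve each restricted problem anew. Every round then adds a block of the solution, as in Clarkson's argument [6], so a $k$-sparse solution costs $k$ full gradients and $k$ solves. Momentum is hard to carry between rounds because a direction computed while an important block is frozen need not point toward the solution. The algorithm also cannot tell which blocks are important.

We answer the question with an Active set method with Split Momentum (ASM). It has the following properties.

1. For a $k$-sparse solution, ASM uses at most $(1+\zeta)k+1$ full gradients and $\tilde O(N/\zeta+k^3)$ passes over the active blocks. Under strong convexity it reduces the $\tilde O(kN)$ passes of re-solving to $\tilde O(N+kN^{2/3})$.
2. For an arbitrary solution, with one full gradient and $\tilde O(1)$ active passes per epoch, its error after $S$ epochs is, up to a chosen tolerance,
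$$
O\Big(\frac{L_{\max}R^2}{nS^2}+\frac{L_B\|x^*\|_1^2}{S^3}\Big),
$$
where $L_B$ is the block smoothness of $F$. Freezing thus costs only a higher-order term, and that term is unavoidable.
3. The active set can simultaneously be kept at the optimal size $O(1/\epsilon)$.

## 2 Preliminary

### 2.1 Notation & Assumptions

Each block has $\Omega=d/B$ coordinates. For a set $W$ of blocks, $\mathbb R^W$ is the space of vectors supported on $W$, and $[x]_W$ is the projection onto it. We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_1=\sum_l\|[x]_l\|$. The tail $\sigma_k(x)$ is this sum without its $k$ largest terms.

Each $f_i$ is convex and $L_{\max}$-smooth. The average $F$ is $L_F$-smooth, and $L_B$-smooth in each block. Each $P_l$ is the support function of a nonempty closed convex set $C_l$. This covers the Lasso, the group Lasso and sign constraints. A ridge term can be put into $f_i$, as in [1].

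Let $x^*$ be a minimizer and $\Delta(x)=F^P(x)-F^P(x^*)$. We assume known bounds $\Delta(0)\le\Delta_0$ and $\|x\|\le D$ on $\{F^P\le F^P(0)\}$. Both enter only through logarithms. For a nonnegative loss with $P=\lambda_1\|\cdot\|_1$, one can take $\Delta_0=F(0)$ and $D=F(0)/\lambda_1$.

### 2.2 Active Set Methods

For $x\in\mathbb R^W$, define the *violation* $h$ by $[h]_W=0$ and
$$
[h]_l=-[\nabla F(x)]_l-\operatorname{proj}_{C_l}\big(-[\nabla F(x)]_l\big),\qquad l\notin W.\tag{2}
$$
By Moreau's identity, a proximal gradient step of length $1/L$ moves block $l\notin W$ to $[h]_l/L$. Hence $[h]_l\neq0$ is the test used in [1].

An *active set method* starts from $W=\emptyset$, and queries and outputs only points of $\mathbb R^W$. It adds a block to $W$ only after a full gradient has shown a violation there. An *active pass* consists of $n$ evaluations of a component and of its gradient on $W$.

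### 2.3 Proximal Steps and Variance Reduction

Let $\Gamma=G+\psi$, with $G$ convex and $L$-smooth and $\psi$ closed and convex. Let $x^+$ be the proximal gradient step from $x$ with length $1/L$. Then, for every $v$ (see [7]),
$$
\Gamma(x^+)\le\Gamma(v)+\tfrac L2\|x-v\|^2-\tfrac L2\|x^+-v\|^2.\tag{3}
$$
The vector $\xi=L(x-x^+)+\nabla G(x^+)-\nabla G(x)$ lies in $\partial\Gamma(x^+)$. Since $L\,\mathrm{Id}-\nabla G$ is $L$-Lipschitz, (3) with $v=x$ gives
$$
\|\xi\|^2\le2L\big(\Gamma(x)-\Gamma(x^+)\big).\tag{4}
$$

We also use the guarantee of Katyusha [3, Theorem 2.1]. If $\psi$ is $\beta$-strongly convex, it reduces the expected gap of $F+\psi$ by a factor $Q\ge2$ in $O\big((1+\sqrt{L_{\max}/(n\beta)})\log Q\big)$ passes.

### 2.4 Related Techniques

Johnson and Guestrin [8] guarantee progress per round by choosing working sets from a geometric region. For $\ell_1$-regularized PageRank, Martínez-Rubio, Wirth and Pokutta [9] run one accelerated solve per expansion. Faster local algorithms appear in [10, 11], and [12] analyzes the spurious activations caused by classical momentum. These works use the special structure of PageRank. Our result holds for general losses and does not improve their PageRank bounds.

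Obtaining orthogonal directions by minimizing over a subspace is due to Nemirovski [13]. Our inner solver combines the relative error criterion of Monteiro and Svaiter [14] with perceptron steps and Shor's space dilation [15]. Adding several of the largest violators at once is familiar from greedy approximation [16].

## 3 Methodology

### 3.1 ASM

ASM keeps $q$ momentum vectors and updates them in turn. In each epoch it may move freely along all of them, while other directions carry a quadratic penalty.

**Algorithm 1 (ASM).** The input is a set $W_1$, a point $x_0\in\mathbb R^{W_1}$ with $F^P(x_0)\le F^P(0)$, numbers $\lambda,\delta>0$, and positive integers $K,q,S$ with $q\mid S$.

Set $\dot x_0=x_0$ and $b_0=\dots=b_{q-1}=0$. For $s=1,\dots,S$:

1. Let $\Pi$ be the orthogonal projector in $\mathbb R^{W_s}$ whose kernel is $\operatorname{span}\{\dot x_{s-1}-x_0,b_0,\dots,b_{q-1}\}$. On $\mathbb R^{W_s}$, define
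$$\Psi(x)=F^P(x)+\tfrac\lambda2\|\Pi(x-x_0)\|^2 .$$
2. Find a snapshot $\tilde x_s\in\mathbb R^{W_s}$ with
$$
\Psi(\tilde x_s)\le\Psi(\dot x_{s-1}),\qquad \operatorname{dist}\big(0,\partial\Psi(\tilde x_s)\big)\le\delta/(2D).\tag{5}
$$
Put $p_s=\Pi(\tilde x_s-x_0)$.
3. Compute $\nabla F(\tilde x_s)$ and the violation $h_s$. Let $V_s$ consist of its $K$ largest nonzero blocks, or all of them if there are fewer. Set $W_{s+1}=W_s\cup V_s$.
4. Let $l$ be a largest block of $h_s$, and put
$$
G_s=\max\Big\{\frac{\|[h_s]_{V_s}\|^2}{2L_F},\ \frac{\|[h_s]_l\|^2}{2L_B}\Big\}.
$$
Set $\dot x_s=\tilde x_s+[h_s]_{V_s}/L_F$ or $\dot x_s=\tilde x_s+[h_s]_l/L_B$, according to which term is larger.
5. Put $e_s=G_s+\frac\lambda2\|p_s\|^2$. If $e_s=0$, return $\dot x_s$. Otherwise add $p_s/\sqrt{e_s}$ to $b_{s\bmod q}$.

Return $\dot x_S$.

### 3.2 Implementation on the Active Blocks

Only step 3 touches frozen blocks. For step 2 we want to pay as if $\Psi$ were $\lambda$-strongly convex, although it may be flat in $q+1$ directions. An outer search over those directions would multiply the cost by a power of $q$ and cancel the gain. The following routine pays for them additively.

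**Algorithm 2 (Halve).** The input is $x$ and $\eta$ with $\Psi(x)\le F^P(0)$ and $\Psi(x)-\min\Psi\le\eta$.

Put $r=\sqrt{2\eta/\lambda}$ and $\varrho=\max\{2D,r\}$. Let $\nu\ge6$ be the least integer with
$$
\nu>2(q+1)\ln(1+\nu\varrho^2/r^2).\tag{6}
$$
Set
$$
\alpha=1/\nu,\quad\theta=16\alpha^2,\quad\beta=\lambda/\theta^2,\quad z=x,\quad M=\varrho^{-2}(I-\Pi)+r^{-2}\Pi .
$$
Repeat $6\nu^2$ times:

1. Put $y=(1-\theta)x+\theta z$. Find $x'$ and $g\in\partial\Psi(x')$ with
$$
\langle g,y-x'\rangle\ge\|g\|^2/(2\beta).\tag{7}
$$
If $g=0$, return $x'$.
2. *Descent.* If $\Psi(x')\le\Psi(x)-\theta\eta/4$, set $x\leftarrow x'$.
3. *Cut.* Otherwise put $u=g/\|g\|$ and $t=\sqrt{u^\top M^{-1}u}$, and set $z\leftarrow z-\alpha M^{-1}u/t$. If $t>2r$, also *dilate*: $M\leftarrow M+\alpha uu^\top/t^2$.

Return $x$.

**Lemma 1.** *Algorithm 2 does not increase $\Psi$, and its output has gap at most $\eta/2$.*

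**Lemma 2.** *If $\beta\ge2\lambda$, a pair satisfying (7) can be found in an expected $O\big((1+\sqrt{L_{\max}/(n\beta)})\log(2+L_F/\beta)\big)$ active passes.*

Both lemmas are proved in the appendix.

### 3.3 Computational Complexity

Let
$$
\ell=\log\Big(2+q+\frac{\Delta_0}{\delta}+\frac{(L_F+\lambda)D^2}{\delta}+\frac{L_F}{\lambda}\Big).
$$
In our bounds, $\tilde O$ hides powers of $\ell$.

**Proposition 1.** *A snapshot satisfying (5) can be computed in an expected*
$$
O\Big(\ell^2\sqrt{L_{\max}/(n\lambda)}+q^2\ell^4\Big)
$$
*active passes. The operations involving $\Pi$ and $M$ take $\tilde O(q^4|W_s|\Omega)$ additional time.*

*Proof.* Start from $x=\dot x_{s-1}$ and $\eta=\Delta_0$. This input is valid because $\min\Psi\ge F^P(x^*)$ and $\Psi(\dot x_{s-1})=F^P(\dot x_{s-1})\le F^P(0)$. The last inequality is (8) below, applied to the earlier epochs.

Call Algorithm 2 and halve $\eta$ until $\eta\le\delta^2/(8(L_F+\lambda)D^2)$. This takes $O(\ell)$ calls. One proximal gradient step on $\Psi$ then gives (5), by (4).

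In every call $\nu=O(q\ell)$ and $\beta\ge2\lambda$. Since $\nu^2/\sqrt\beta=16/\sqrt\lambda$, Lemma 2 bounds the cost of a call by $O\big(\ell(\nu^2+\sqrt{L_{\max}/(n\lambda)})\big)$.

Finally, $M^{-1}$ differs from a multiple of the identity by a matrix of rank $O(\nu^2)$. The Sherman–Morrison formula maintains it in $O(\nu^2|W_s|\Omega)$ time per iteration. ∎

Randomness affects only the cost. The error bounds below hold on every run.

## 4 Convergence Analysis

### 4.1 General Convex Case

We begin with two inequalities for a single epoch. Write $a_s=\Delta(\dot x_s)-\delta$.

**Lemma 3.** *In Algorithm 1,*
$$
a_s+e_s\le a_{s-1},\tag{8}
$$
$$
a_s+e_s\le\lambda\langle p_s,x^*-x_0\rangle+\langle h_s,x^*\rangle.\tag{9}
$$

The proof is in the appendix. By (9), $p_s$ is correlated with $x^*-x_0$ unless the violators carry much of $x^*$. The next proof discards the momentum vectors that were updated when a large block of $x^*$ was activated. The algorithm need not know which ones they are.

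**Theorem 1.** *For any integer $0\le k<q$, let $m=(1-k/q)S$. Let $V$ be the set of blocks activated during the run, and put $\sigma=\sigma_k([x^*]_V)$ and $\tau=\|x^*-[x^*]_{W_1}\|_1$. The output $\hat x$ of ASM satisfies*
$$
\Delta(\hat x)\le\delta+6\Big(\frac{\lambda\|x^*-x_0\|^2}{m^2}+\frac{L_B\sigma^2}{m^3}+\frac{L_F\tau^2}{Km}\Big).\tag{10}
$$
*The last term can be omitted if $K=B$.*

*Proof.* If some $e_s=0$, then $p_s=h_s=0$, and (9) gives $\Delta(\hat x)\le\delta$. We may therefore assume that all $e_s>0$ and that $a_S>0$. By (8), all $a_s$ are then positive.

Put $c_s=(a_s+e_s)/\sqrt{e_s}$. From (8),
$$
\frac1{a_s}-\frac1{a_{s-1}}\ge\frac{e_s}{a_s(a_s+e_s)}\ge\frac1{c_s^2}.\tag{11}
$$

The sets $V_s$ are disjoint, so at most $k$ epochs activate one of the $k$ largest blocks of $[x^*]_V$. Choose $q-k$ residue classes modulo $q$ that contain none of these epochs. Let $\mathcal G$ be the set of epochs in the chosen classes. Then
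$$
|\mathcal G|=m,\qquad \sum_{s\in\mathcal G}\|[x^*]_{V_s}\|_1\le\sigma .
$$

Each $p_s$ is orthogonal to every current momentum vector, and hence to the current sum of the chosen ones. By Pythagoras,
$$
\Big\|\sum_{s\in\mathcal G}\frac{p_s}{\sqrt{e_s}}\Big\|^2=\sum_{s\in\mathcal G}\frac{\|p_s\|^2}{e_s}\le\frac{2m}\lambda.\tag{12}
$$

Every block of $h_s$ has norm at most $\sqrt{2L_Be_s}$. Every block outside $V_s$ has norm at most $\|[h_s]_{V_s}\|/\sqrt K\le\sqrt{2L_Fe_s/K}$, and is zero if $K=B$. Since $h_s$ vanishes on $W_1$,
$$
\frac{\langle h_s,x^*\rangle}{\sqrt{e_s}}\le\sqrt{2L_B}\,\|[x^*]_{V_s}\|_1+\sqrt{2L_F/K}\,\tau.\tag{13}
$$

Divide (9) by $\sqrt{e_s}$, sum over $\mathcal G$, and apply (12) and (13):
$$
\sum_{s\in\mathcal G}c_s\le\sqrt{2\lambda m}\,\|x^*-x_0\|+\sqrt{2L_B}\,\sigma+m\sqrt{2L_F/K}\,\tau=:E .
$$
Summing (11) and using Jensen's inequality gives $1/a_S\ge\sum_{s\in\mathcal G}c_s^{-2}\ge m^3/E^2$. Bounding $E^2$ by three times the sum of the squares of its terms gives (10). ∎

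For $x_0=0$, $W_1=\emptyset$, $q=1$, $K=B$ and $\lambda=L_{\max}/n$, an epoch costs $\tilde O(1)$ active passes, and
$$
\Delta(\hat x)\le\delta+\frac{6L_{\max}\|x^*\|^2}{nS^2}+\frac{6L_B\|x^*\|_1^2}{S^3}.
$$
This is the rate announced in the introduction. Choosing $\lambda$ differently separates the number of full gradients from the amount of active work.

**Corollary 1.** *Start from $x_0=0$ and $W_1=\emptyset$.*

*(a) For any $k\ge0$, ASM can reach accuracy $\epsilon$ with*
$$
S=O\big(1+k+(L_B\sigma_k(x^*)^2/\epsilon)^{1/3}\big)
$$
*full gradients and an expected $\tilde O(N+(k+1)^2S)$ active passes.*

*(b) If $x^*$ has at most $k\ge1$ nonzero blocks and $0<\zeta\le1$, then $S=k+\lceil\zeta k\rceil$ full gradients and an expected $\tilde O(N/\zeta+k^3)$ active passes suffice.*

*The active set has $O(S+L_F\|x^*\|_1^2/\epsilon)$ blocks in (a), and $O(S+L_F\|x^*\|_1^2/(\zeta\epsilon))$ blocks in (b).*

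*Proof.* In (a), take $q=2k+1$, so that $m\ge S/2$. Let $S$ be the least positive multiple of $q$ with $S^3\ge192L_B\sigma_k(x^*)^2/\epsilon$. In (b), take $q=S$, so that $m=\lceil\zeta k\rceil$ and $\sigma=0$. In both cases set
$$
\delta=\frac\epsilon4,\qquad\lambda=\frac{\epsilon m^2}{24R^2},\qquad K=1+\Big\lfloor\frac{24L_F\|x^*\|_1^2}{\epsilon m}\Big\rfloor .
$$
Each of the four terms in (10) is at most $\epsilon/4$. At most $KS$ blocks are activated. Proposition 1 gives the number of passes, because $S\sqrt{L_{\max}/(n\lambda)}=O(NS/m)$. ∎

Upper bounds on $\sigma_k(x^*)$ and $\|x^*\|_1$ may be used in place of their values.

### 4.2 Strongly Convex Case

Suppose now that $\Delta(x)\ge\frac\mu2\|x-x^*\|^2$ for all $x$. In this case we write $N=1+\sqrt{L_{\max}/(n\mu)}$.

**Corollary 2.** *Let $x^*$ have at most $k\ge1$ nonzero blocks, let $\epsilon\le\Delta_0$, and put $J=\lceil\log_2(2\Delta_0/\epsilon)\rceil$. Restarted ASM reaches accuracy $\epsilon$ with at most $4k+2J$ full gradients and an expected $\tilde O(N+kN^{2/3})$ active passes.*

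*Proof.* Set
$$
m=\big\lceil\min\{k/J,\,N^{1/3}\}\big\rceil,\quad q=S=2m,\quad K=B,\quad\lambda=\mu m^2/24,\quad\delta=\epsilon/4 .
$$
Run ASM $J+\lfloor k/m\rfloor$ times. Start the first run at zero, and each later run from the previous output and active set.

A block is activated only once. Hence at least $J$ runs activate at most $m$ blocks of $x^*$. For such a run, Theorem 1 with $m$ in place of $k$ has $\sigma=0$, and gives
$$
\Delta(\hat x)\le\delta+\tfrac\mu4\|x^*-x_0\|^2\le\delta+\tfrac12\Delta(x_0).
$$
By (8), the other runs do not increase $\Delta$. The final error is thus at most $2\delta+2^{-J}\Delta_0\le\epsilon$.

The number of full gradients is at most $2mJ+2k\le4k+2J$. By Proposition 1, a run costs $\tilde O(N+m^3)=\tilde O(N)$ active passes. There are at most $2J+k/N^{1/3}$ runs. ∎

### 4.3 Lower Bounds

Two classical examples, from [17] and [18], show that the counts in Corollary 1 have the right order.

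**Proposition 2.** *For Lasso problems with blocks of size one, the following hold for every active set method.*

*(a) There is a problem with a $k$-sparse solution on which error below $1/2$ requires $k$ full gradients.*

*(b) For each $S\ge1$ there is a problem on which $S$ full gradients leave error at least $L_B\|x^*\|_1^2/(36S^3)$.*

*(c) For each $w\ge1$ there is a problem on which $w$ active blocks leave error at least $L_F\|x^*\|_1^2/(8w)$.*

*Proof.* Take $P=\|\cdot\|_1$ and $F(x)=Q(x)-\sum_jx_j$. Then $F^P\ge Q$, with equality for $x\ge0$. A frozen coordinate with $\partial_jQ=0$ has no violation.

For (a) and (b), let $Q(x)=\frac12\sum_{j=1}^k(x_j-x_{j+1}-1)^2$ with $x_{k+1}=0$. The minimizer is $x_j^*=k+1-j$, the optimal value is zero, and $L_B\le2$. By induction, $S$ full gradients can activate only the first $S$ coordinates. The error is therefore at least $(k-S)/2$, which proves (a). Taking $k=2S$ gives $\|x^*\|_1\le3S^2$ and proves (b).

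For (c), let $Q(x)=\frac12\sum_{j=1}^{2w}\big(x_j-\frac1{2w}\big)^2$. Here $L_F=\|x^*\|_1=1$, and each of at least $w$ frozen coordinates contributes $1/(8w^2)$ to the error. ∎

When $B=1$, an active pass is an ordinary pass. The leading term $N$ then has the order of the finite-sum lower bound in [4].

### 4.4 Overall Complexity

For a strongly convex problem with a $k$-sparse solution, the costs compare as follows.

| Method | Passes over all blocks | Passes over active blocks |
|---|---|---|
| Katyusha [3], ADSG [2] | $\tilde O(N)$ | none |
| Re-solving after each activation, as in [6, 9] | $O(k)$ | $\tilde O(kN)$ |
| Restarted ASM | $O(k+\log(\Delta_0/\epsilon))$ | $\tilde O(N+kN^{2/3})$ |

For empirical risk minimization with data matrix $A$, a full gradient takes $O(\operatorname{nnz}(A)+n+d)$ time and an active pass takes $O(n|W|\Omega)$ time. With the Lasso or group Lasso penalty, Corollary 1(a) therefore gives the expected running time
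$$
O\big((\operatorname{nnz}(A)+n+d)S\big)+\tilde O\big(|W|\Omega\,(nN+nq^2S+q^4S)\big).
$$
The factor $\epsilon^{-1/2}$ in $N$ multiplies only the size of the active set.

## 5 Conclusion

Momentum can be carried across changes of the active set. Splitting it among orthogonal vectors confines the effect of each activation to one vector, so the leading cost is that of one solve. The result concerns ASM, which never deactivates a block, and does not establish a rate for the heuristic of [1] as written. We do not know whether the logarithms or the lower-order terms are necessary.

## Appendix

### Proof of Lemma 1

If $g=0$ occurs, the output is optimal, so assume that it does not. The point $x$ changes only in descent steps, so $\Psi(x)$ never increases.

**There are fewer than $\nu^2$ dilations.** Let $M_0$ be the initial matrix, and suppose that $M$ results from $\nu^2$ dilations. Each multiplies the determinant by $1+\alpha$ and adds at most $\alpha/(4r^2)$ to the trace. Hence
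$$
\ln\frac{\det M}{\det M_0}=\nu^2\ln(1+\alpha)\ge\frac{3\nu}4,\qquad\operatorname{tr}(M-M_0)\le\frac\nu{4r^2}.
$$
Apply Hadamard's inequality in an orthonormal basis that diagonalizes $\Pi$. At most $q+1$ basis vectors lie in $\ker\Pi$. On the others, use $\ln(1+w)\le w$. This gives
$$
\ln\frac{\det M}{\det M_0}\le(q+1)\ln\Big(1+\frac{\nu\varrho^2}{r^2}\Big)+\frac\nu4 .
$$
The two estimates contradict (6).

Now let $v$ minimize $\Psi$. It exists, with $\|v\|\le D$, by the level set assumption. Suppose that $\Psi(x)-\Psi(v)>\eta/2$ at the end, and therefore throughout. Then there are fewer than $2/\theta=\nu^2/8$ descent steps.

**Every cut has a margin.** Apply the subgradient inequality at $x'$ to the point $(1-\theta)x+\theta v=y-\theta(z-v)$. Convexity and (7) give
$$
\Psi(x')\le(1-\theta)\Psi(x)+\theta\Psi(v)-\frac{\|g\|^2}{2\beta}+\theta\langle g,z-v\rangle .
$$
In a cut, $\Psi(x')>\Psi(x)-\theta\eta/4$. Consequently
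$$
\langle g,z-v\rangle>\frac\eta4+\frac{\|g\|^2}{2\beta\theta}\ge\|g\|\sqrt{\frac\eta{2\beta\theta}}=2\alpha r\|g\|.\tag{14}
$$

**There are few cuts.** Consider the potential $H=(z-v)^\top M(z-v)$. Optimality of $v$ implies $\frac\lambda2\|\Pi(x-v)\|^2\le\Psi(x)-\Psi(v)\le\eta$. Also $\|x-v\|\le2D$. Thus $H\le2$ initially.

In a cut, put $c=\langle u,z-v\rangle/t$. By (14) and Cauchy–Schwarz, $0<c\le\sqrt H$. The update of $z$ changes $H$ by $-2\alpha c+\alpha^2$. There are two cases.

- If $t\le2r$, then $c>\alpha$ by (14), and $H$ decreases by at least $\alpha^2$.
- If $t>2r$, the dilation adds $\alpha(c-\alpha)^2$. Provided $H\le4$, the total change is at most $\alpha c(c-2)+\alpha^2+\alpha^3\le2\alpha^2$.

There are fewer than $\nu^2$ dilations, so by induction $H\le4$ throughout, and its increases total at most $2$. Since $H\ge0$, at most $4\nu^2$ cuts occur without a dilation. The number of iterations is therefore less than $\nu^2/8+\nu^2+4\nu^2<6\nu^2$, a contradiction. ∎

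### Proof of Lemma 2

On the active subspace, define
$$
\Gamma(x)=F^P(x)+\lambda\langle\Pi(y-x_0),x\rangle+\tfrac\beta2\|x-y\|^2 .
$$
This is $F$ plus a block-separable $\beta$-strongly convex regularizer. Let $\bar x$ be its minimizer and $\rho=\|y-\bar x\|$.

By (3), a proximal gradient step from $y$ has gap at most $L_F\rho^2/2$. From that point, run Katyusha to reduce the expected gap by the factor $\max\{2,18L_F^2/\beta^2\}$. By Markov's inequality, the gap is then at most $\beta^2\rho^2/(18L_F)$ with probability at least $1/2$.

Take one more proximal gradient step, obtaining $x'$ and $\xi\in\partial\Gamma(x')$. On the event above, (4) gives $\|\xi\|\le\beta\rho/3$. Strong convexity gives $\|x'-\bar x\|\le\rho/3$, so $\|x'-y\|\ge2\rho/3$. Therefore
$$
\|\xi\|\le\tfrac\beta2\|x'-y\| .
$$
This condition can be checked. We repeat the procedure until it holds, which takes at most two attempts in expectation.

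Put $g=\xi-\beta(x'-y)+\lambda\Pi(x'-y)$. Then $g\in\partial\Psi(x')$. Since $\lambda\le\beta/2$, we have $\|g+\beta(x'-y)\|\le\beta\|x'-y\|$. Squaring gives (7). ∎

### Proof of Lemma 3

For $l\notin W_s$, let $w_l\in C_l=\partial P_l(0)$ be the projection in (2). The vector $[h_s]_l$ is normal to $C_l$ at $w_l$, so $P_l(t[h_s]_l)=t\langle w_l,[h_s]_l\rangle$ for $t\ge0$. Hence
$$
\langle[\nabla F(\tilde x_s)]_l,\,t[h_s]_l\rangle+P_l(t[h_s]_l)=-t\|[h_s]_l\|^2 .
$$
Smoothness or block smoothness, according to the choice in step 4, yields $F^P(\dot x_s)\le F^P(\tilde x_s)-G_s$. Therefore
$$
F^P(\dot x_s)+e_s\le\Psi(\tilde x_s)\le\Psi(\dot x_{s-1})=F^P(\dot x_{s-1}),\tag{15}
$$
which is (8). By induction, $F^P(\tilde x_s)\le F^P(0)$, and so $\|\tilde x_s-x^*\|\le2D$.

Let $\xi\in\partial\Psi(\tilde x_s)\subseteq\mathbb R^{W_s}$ have norm at most $\delta/(2D)$. On $W_s$, the vector $\xi-\lambda p_s$ is a subgradient of the restriction of $F^P$. Outside $W_s$, we have $-[h_s]_l=[\nabla F(\tilde x_s)]_l+w_l$. Since $P$ is separable,
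$$
\xi-\lambda p_s-h_s\in\partial F^P(\tilde x_s).
$$
Moreover $\langle h_s,\tilde x_s\rangle=0$ and $\langle p_s,\tilde x_s-x_0\rangle=\|p_s\|^2$. The subgradient inequality, evaluated at $x^*$, thus gives
$$
\Delta(\tilde x_s)\le\delta+\lambda\langle p_s,x^*-x_0\rangle-\lambda\|p_s\|^2+\langle h_s,x^*\rangle .
$$
The first inequality in (15) says that $a_s+e_s\le\Delta(\tilde x_s)-\delta+\frac\lambda2\|p_s\|^2$. Combining the two proves (9). ∎
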